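# Every Linear Law of Relative Entropy Holds for Individual Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ebtekar, Wang and Janzing showed that randomness deficiency, an uncomputable outlier score, decomposes over causal mechanisms and does not grow across mechanisms that work normally. They asked for computable scores with these properties. We prove a general transfer principle. For any model, discrete or continuous, and any list of linear inequalities valid for relative entropy, one calibrated score satisfies them all at individual observations. The additive error is explicit, independent of the dimension, and optimal up to an additive constant. On a finite space, the score is computable in time polynomial in the size of the probability table. On general spaces, if the laws may fail on an event of probability $\alpha$, conditional sampling evaluates it at a cost quasi-polynomial in $1/\alpha$ and independent of the dimension. A cost of order $1/\alpha$ is necessary. The consequences include exact attribution in systems with feedback, where randomness deficiency fails to decompose, and a law by which outliers weaken as they pass through noise.

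## 1 Introduction

When a complex system misbehaves, many of its variables look unusual at once, and often only one observation is available. Root cause analysis assigns outlier scores to the parts of this observation and compares them (Budhathoki et al., 2022). Such comparisons need laws. The score of the whole should be accounted for by its mechanisms, and no part should score much higher than the whole.

For distributions, laws of this kind are plentiful. If the normal distribution $P$ is replaced by $Q$, the relative entropies between their marginals satisfy the chain rule, data processing, and many finer inequalities that depend on $P$. However, these are statements about averages under an unknown $Q$. We ask which of them can hold for a single observation and a score fixed in advance.

### 1.1 Outlier scores from algorithmic information

Ebtekar et al. (2025) propose the randomness deficiency $-\log P(x)-K(x\mid P^*)$ as an outlier score, where $K$ is Kolmogorov complexity. Assuming the algorithmic Markov condition (Janzing and Schölkopf, 2010), they prove two laws. The joint deficiency is the sum of the deficiencies of the mechanisms (their Theorem 3.2). No variable has a larger deficiency than a unique root cause mechanism (their Corollary 3.3), which extends the conservation law of Levin (1984).

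Their Section 4 calls for computable scores that decompose and are monotone under marginalization. It also exhibits both properties for the Mahalanobis distance in linear Gaussian models.

### 1.2 Entropy inequalities for individual objects

Hammer et al. (2000) proved that every linear inequality for Shannon entropy holds for Kolmogorov complexity, with logarithmic error. The closest result to ours is that of Bauwens et al. (2020), who extended this to space-bounded complexity. That quantity is computable, but the error remains logarithmic and the two sides of an inequality use different space bounds. Steudel et al. (2010) developed causal Markov conditions for submodular information measures, including approximate ones based on compression.

### 1.3 Limitations of existing scores

**Computable scores need extra assumptions.** The guarantees of Orchard et al. (2025) for marginal p-value scores concern polytrees and assume a property called score typicality. The Mahalanobis distance is tied to Gaussian models and to one kind of anomaly.

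**Randomness deficiency does not obey every law.** Suppose that two components act in turns and respond to each other. Relative entropy splits exactly between them. Randomness deficiency does not (Muchnik, 2009), and the discrepancy can grow linearly with time (Bauwens, 2014).

### 1.4 Our contributions

We show that validity for relative entropy is all that a linear law needs.

1. Any countable list of valid laws is obeyed, almost surely, by one calibrated score (Theorem 3.1). Sensitivity to a given anomaly detector is itself such a law.
2. For a finite list, an explicit iteration produces such a score outside an event of any prescribed probability (Theorem 3.2). Its cost in conditional samples does not depend on the state spaces (Theorem 3.3).
3. Validity is necessary, the error is essentially optimal, and the cost must grow exponentially with the number of bits of evidence to be attributed (Theorem 3.4).

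The iteration is a form of boosting. It uses multiplicative weights (Freund and Schapire, 1999) with a logistic potential (Friedman et al., 2000), and keeps densities bounded as in Impagliazzo (1995) and Trevisan et al. (2009). Our additions are to boost against *laws*, and to average *logarithms* of likelihood ratios. This average preserves the chain rule, calibration and linear inequalities together.

Section 2 sets up scores and laws, Section 3 states the main results, and Section 4 applies them to root cause analysis. Proofs are in the supplementary material.

## 2 Key ingredients

Let $X=(X_1,\dots,X_n)$ have distribution $P$ on a product $\mathcal X$ of standard Borel spaces. For $S\subseteq[n]$, fix a regular conditional distribution $P(\cdot\mid x_S)$. Expectations without a subscript refer to $P$, and $\log$ has base 2.

### 2.1 Calibrated scores

**Definition 2.1 (Score).** A *score* is a family of measurable real functions $\delta(x_S)$, $S\subseteq[n]$, such that $\delta(x_\emptyset)=0$ and
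$$
\mathbf E\big[2^{\delta(X_A)-\delta(X_B)}\,\big|\,X_B\big]\le 1\quad\text{a.s., for all }B\subseteq A. \tag{1}
$$
Conditional scores are $\delta(x_A\mid x_B):=\delta(x_{A\cup B})-\delta(x_B)$.

Thus the chain rule is exact, and every marginal or conditional score is the logarithm of an e-value. Since $z\mapsto2^z$ is convex, convex combinations of scores are scores.

To treat a component that acts many times as one term, we use chains. A *chain* $C$ is a sequence of sets $B_1\subseteq A_1\subseteq B_2\subseteq\dots\subseteq B_p\subseteq A_p$. Its *links* are the pairs $(B_i,A_i)$, and its score is
$$
\delta[C](x):=\sum_{i=1}^p\delta(x_{A_i}\mid x_{B_i}).
$$
Marginal and conditional scores are chain scores with one link. Applying (1) to the links in reverse order gives
$$
\mathbf E\,2^{\delta[C]}\le1. \tag{2}
$$

### 2.2 Laws

Call a distribution $Q$ *bounded* if it has a bounded density $q$ with respect to $P$. Write $q_S:=\mathbf E[q\mid X_S]$ and
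$$
D_Q(S):=\mathrm{KL}(Q_S\,\|\,P_S),\qquad D_Q[C]:=\sum_i\big(D_Q(A_i)-D_Q(B_i)\big).
$$

**Definition 2.2 (Law).** A *law* $L=(a,g)$ consists of finitely many real coefficients $a_C$, indexed by chains, and a measurable function $g:\mathcal X\to(-\infty,\infty]$. It is *valid* if
$$
\sum_C a_C\,D_Q[C]\le\mathbf E_Q\,g
$$
for every bounded $Q$ under which $g$ is bounded above. A score *obeys $L$ at $x$ with slack $\sigma$* if
$$
\sum_C a_C\,\delta[C](x)\le g(x)+\sigma .
$$
The *norm* of $L$ is $\|a\|:=\sum_C|a_C|$, and its *width* is $\omega:=\sum_{C:\,a_C<0}|a_C|$.

The width does not depend on how many links the chains have.

**Example 1.** Monotonicity, $\delta(x_A\mid x_B)\ge0$, is a valid law of width 1 by data processing. On finite alphabets, $H(Q_S)=-D_Q(S)-\mathbf E_Q\log P(X_S)$. Hence every linear entropy inequality, of Shannon type or not, is also a valid law.

A *detector* for a chain $C$ is a product $\Lambda=\prod_i\Lambda_i(x_{A_i})$ of finite nonnegative functions with $\mathbf E[\Lambda_i\mid X_{B_i}]\le1$. For one link, this is a conditional e-value.

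**Lemma 2.3 (Detection is a law).** *If $\Lambda$ is a detector for $C$, then $\mathbf E_Q\log\Lambda\le D_Q[C]$ for every bounded $Q$. Hence $\delta[C]\ge\log\Lambda$ is a valid law of width 1.*

### 2.3 Scores from likelihood ratios

A bounded probability density $f\ge\frac12$ with respect to $P$ defines the score $\delta_f(x_S):=\log\mathbf E[f\mid x_S]$, which satisfies (1) with equality. This score obeys valid laws on average under every distribution that $f$ dominates.

**Lemma 2.4.** *Let $L=(a,g)$ be a law and put $s:=\sum_Ca_C\,\delta_f[C]$.*

1. *Suppose that $L$ is valid, $Q$ is bounded, $g$ is bounded above under $Q$, and $f\ge\lambda q$ for some $\lambda>0$. Then $\mathbf E_Q\,s\le\mathbf E_Q\,g+\omega\log(1/\lambda)$.*
2. *If $R>0$ and $R\ge\|a\|$, then $\mathbf E\,2^{|s|/R}\le3$.*

At individual observations, such scores can break the laws badly.

**Example 2 (Mixing detectors is not enough).** Let $X_1,X_2$ be independent uniform $N$-bit strings. Take $\Lambda=4^N\mathbf 1[x_1=x_2=0^N]$ and $f=(1+\Lambda)/2$. If $x_1=0^N\ne x_2$, then $\delta_f(x_1)>N-1$, while $\delta_f(x_1,x_2)=-1$. The part scores $N$ bits higher than the whole.

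## 3 Laws for individual observations

Let $L_1,L_2,\dots$ be laws, where $L_k=(a_k,g_k)$ has width $\omega_k$. Choose weights $w_k>0$ with $\sum_kw_k\le1$, and put
$$
\sigma_k:=\omega_k\log\frac{2}{w_k}+2 .
$$

**Theorem 3.1 (Transfer principle).** *There is one score that, at $P$-almost every $x$, obeys every valid $L_k$ with slack $\sigma_k$.*

For $m$ equally weighted laws of width 1, the slack is $\log m+3$ bits, whatever the model and the number of variables. Invalid laws on the list do no harm, so validity never has to be checked.

The theorem is obtained as a limit of the following construction. Each law keeps a weight on the observations at which it has been violated so far. In each round we mix these weights and take the likelihood ratio score of the mixture. By Lemma 2.4, that score does well, on average, on the past violations of every valid law at once.

**Construction.** The input is $L_1,\dots,L_m$ and a level $\alpha\in(0,\frac12]$. Let $R$ be a positive integer that bounds all the norms. Let $d$ be the least positive integer with $2^d\ge432\,mR^2d^3/\alpha$, so that $d=O(\log(mR/\alpha))$. Put
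$$
U:=2Rd,\qquad T:=72R^2d^3,\qquad \eta:=\frac dT=\frac1{18U^2},
$$
$$
\gamma_k:=\max\{g_k+\sigma_k-1,\,-2U\},\qquad \Omega_k:=\{x:\gamma_k(x)\le U\}.
$$
Write $[z]_U$ for $z$ clipped to $[-U,U]$. Start with $Y_k^1:=-d$ on $\Omega_k$. For $t=1,\dots,T$, define
$$
\begin{aligned}
W_k^t&:=\frac1{1+\exp(-Y_k^t)}\ \text{ on }\Omega_k,\qquad W_k^t:=0\ \text{ elsewhere},\\
F^t&:=\frac12+\frac12\sum_{k=1}^m\frac{w_k\,W_k^t}{\max\{\mathbf E W_k^t,\,2^{-d}\}},\\
\delta^t(x_S)&:=\log\frac{\mathbf E[F^t\mid x_S]}{\mathbf E F^t},\qquad s_k^t:=\sum_Ca_{k,C}\,\delta^t[C],\\
Y_k^{t+1}&:=Y_k^t+\eta\big([s_k^t]_U-\gamma_k\big)\ \text{ on }\Omega_k .
\end{aligned}
$$
The output is $\delta:=\frac1T\sum_{t=1}^T\delta^t$.

**Theorem 3.2 (Explicit score).** *The output $\delta$ is a score. Outside an event of $P$-probability at most $\alpha$, it obeys every valid $L_k$, $k\le m$, with slack $\sigma_k$.*

A failure of a valid law is therefore itself an outlier at level $\alpha$. If the data come from a corrupted distribution with density at most $2^b$, the laws hold with probability at least $1-2^b\alpha$. In this sense, $\log(1/\alpha)$ is the number of bits of evidence that the score can account for.

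Let $\ell\ge\max\{m,2\}$ bound the number of sets written in the $m$ laws, counted with repetition. An *operation* is an arithmetic operation, a comparison, an exponential, a logarithm, or an evaluation of some $g_k$.

**Theorem 3.3 (Cost).**

1. *Let $\mathcal X$ be finite, with least positive probability $p_{\min}$, and take $\alpha=p_{\min}/2$. Then $\delta$ obeys all valid listed laws at every point of the support. Each function $\delta(x_S)$ can be tabulated with $O(T\ell\,|\mathcal X|)$ operations.*
2. *Let $\mathcal X$ be arbitrary, and fix $S_0\subseteq[n]$. Suppose that we can sample from $P(\cdot\mid x_S)$ when $S$ is empty, equals $S_0$, or occurs in a law. For every $x$ and $\varepsilon\in(0,\frac12)$, the value $\delta(x_{S_0})$ can be estimated within $\varepsilon$, with probability at least $1-\varepsilon$, using $(dR\ell/\varepsilon)^{O(T^2)}$ samples and operations.*

The second bound does not involve the state spaces. For fixed $R$, it is quasi-polynomial in $\ell$, $1/\varepsilon$ and $1/\alpha$. If $m$ and $\alpha$ are also fixed, it is polynomial. One can always arrange $R=1$ by dividing each law by its norm, which changes the final $2$ in its slack to $2\|a_k\|$. When $S$ is an initial segment of a causal order, conditional sampling is forward simulation of the mechanisms.

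**Theorem 3.4 (Limits).**

1. *(Validity is necessary.) Let $Q$ be bounded, let $g$ be bounded above under $Q$, and suppose $\sum_Ca_CD_Q[C]\ge\mathbf E_Q\,g+\mu$. Then there is one detector for each chain of $L=(a,g)$ with the following property. A score that almost surely obeys their detection laws with slack $\sigma'\ge0$, and $L$ with slack $\sigma$, has $\sigma\ge\mu-\|a\|\sigma'$.*
2. *(The slack is optimal.) For all positive integers $m$ and $\omega$, some finite model has $m$ valid laws of width $\omega$ such that any slacks $\sigma'_1,\dots,\sigma'_m$ attained by one score satisfy $\sum_k2^{-\sigma'_k/\omega}\le1$.*
3. *(The cost grows with the level.) Let $\sigma\ge0$ be an integer and $0<\alpha\le2^{-\sigma-2}$. There is a model of two independent uniform variables with the following property. Suppose that, for every joint detector $\Lambda$, a randomized algorithm estimates the values $\delta(x_1)$ of some score obeying the detection law of $\Lambda$ with slack $\sigma$ outside probability $\alpha$. If each estimate is within $\frac14$ with probability at least $0.9$, then the algorithm evaluates $\Lambda$ at least $2^{-\sigma}/(20\alpha)$ times in the worst case.*

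In part 1, passing to $N$ independent copies of the system multiplies $\mu$ by $N$ and leaves $\|a\|$ unchanged. An invalid law therefore has no dimension-free slack. Part 2 says that $\sigma'_k=\omega\log(1/w_k)$ for some admissible weights, so Theorem 3.1 is within $\omega+2$ bits of the best general bound.

## 4 Consequences for root cause analysis

In this section, $\delta$ is the score of Theorem 3.1 for a list containing the laws mentioned, and $\sigma$ bounds their slacks. All these laws have width 1. For the explicit score, the conclusions hold outside its exceptional event.

### 4.1 Attribution with feedback

Number the variables in causal order, and partition them into *components* $V_1,\dots,V_c$. A component may be one mechanism, or everything that one service does during a long interaction with others. Its score is the chain score
$$
\delta_i(x):=\sum_{j\in V_i}\delta(x_j\mid x_1,\dots,x_{j-1}).
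$$
A detector for this chain is a strategy that bets against the component's moves, given the past.

Say that $Q\ll P$ *corrupts only* the components in $H$ if every variable outside them has the same conditional distribution, given its predecessors, under $Q$ and $P$. The corrupted components may collude and may use the entire past.

**Corollary 4.1 (Decomposition and conservation).** *List any detectors, and the monotonicity laws $\delta(x_S)\le\delta(x)$ for any chosen sets $S$. Let $Q$ corrupt only $H$, where $|H|\le h$, and let $u>0$.*

1. *We have $\delta(x)=\sum_i\delta_i(x)$ exactly. Almost surely, $\delta_i\ge\log\Lambda-\sigma$ for every listed detector $\Lambda$ of component $i$.*
2. *With $Q$-probability at least $1-2^{-u}$, every chosen $S$ satisfies*
$$
\delta(x_S)\le\sum_{i\in H}\delta_i(x)+\sigma+u .
$$
3. *The $Q$-probability that $\delta(x)\ge u$ while an uncorrupted component has the highest score is at most $(c+1)\,2^{-u/(h+1)}$.*

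Part 2 says that weak outliers do not cause strong ones. It needs no algorithmic Markov condition, and its error does not depend on the duration. Part 3 is a likelihood ratio argument in the spirit of Alon et al. (2022), who identify a single deviator for one fixed alarm. Here one score serves all listed alarms and obeys the other laws as well.

Part 1 is false for randomness deficiency. Let two components alternately emit fair bits, $N$ each. Their deficiencies are $N+\log M_{\rm odd}(x)$ and $N+\log M_{\rm ev}(x)$, where $M_{\rm odd}$ and $M_{\rm ev}$ are the maximal lower semicomputable online semimeasures of Chernov et al. (2008). Bauwens (2014, Proposition 6) gives a lower semicomputable semimeasure $M$ and a sequence whose $2N$-bit prefixes satisfy
$$
M_{\rm odd}(x)\,M_{\rm ev}(x)\le(3/4)^N M(x).
$$
By the coding theorem, the joint deficiency $2N-K(x\mid N)$ exceeds the sum of the two component deficiencies by at least $N\log\frac43-O(1)$.

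### 4.2 Decomposition over a causal graph

Let $P$ be Markov with respect to a DAG, and define
$$
\Delta(x):=\delta(x)-\sum_j\delta(x_j\mid\mathrm{pa}_j).
$$
In the discrete case, $\kappa:=-\log P-\delta$ is a code length, and $\Delta=\sum_j\kappa(x_j\mid\mathrm{pa}_j)-\kappa(x)$. So $\Delta\approx0$ is the algorithmic Markov condition for $\kappa$, with the model as background knowledge. For the explicit score, this condition can be checked on the observation.

**Corollary 4.2 (Local decomposition).** *The law $\Delta\ge0$ is valid, so listing it gives $\Delta\ge-\sigma$ almost surely. Suppose that $Q$ has density $\prod_j\Lambda_j(x_j,\mathrm{pa}_j)$, where $\Lambda_j$ is the likelihood ratio of the $j$-th mechanism and is a listed detector for $\delta(x_j\mid\mathrm{pa}_j)$. Then $\Delta\le n\sigma+u$ with $Q$-probability at least $1-2^{-u}$.*

### 4.3 Noise weakens outliers

Laws may also use the particular model. Let $0<\rho<1$, and let $Y=\rho X+\sqrt{1-\rho^2}\,Z$, where $X$ and $Z$ are independent standard Gaussian vectors of any dimension. Alternatively, let $X$ be a uniform bit string, and obtain $Y$ by flipping each bit independently with probability $(1-\rho)/2$.

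**Corollary 4.3 (Attenuation).** *For each $\theta>0$, listing one law of width 1 ensures that, almost surely,*
$$
\delta(y)\le\frac{(1+\theta)\rho^2}{\theta+\rho^2}\,\delta(x)+(1+\theta)\big(\delta(y\mid x)+\sigma\big).
$$

The first coefficient is less than 1 and tends to $\rho^2$ as $\theta\to\infty$. This limit is the factor by which the squared z-score of a mean shift decays. The corollary extends that decay to every kind of anomaly that the listed detectors can see.

## 5 Conclusions

The decomposition and monotonicity of outlier scores are instances of one principle: linear laws of relative entropy can be made to hold simultaneously for individual observations. This requires neither an uncomputable score nor discretized variables. Given conditional samplers, the cost depends on the listed laws and on the amount of evidence to be attributed, and not on the dimension of the data.

Several limitations remain. The score is sensitive to a chosen list of detectors, whereas randomness deficiency dominates all semicomputable tests. It is built from the whole model, so the score of one mechanism may depend on the others. The sampling algorithm has large exponents, and we do not claim that it is practical. We do not know whether its quasi-polynomial dependence on $1/\alpha$ can be made polynomial.

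# Supplementary Material

## A Detectors and likelihood ratios

**Proof of Lemma 2.3.** Since $q$ is bounded, each $\log q_S$ and the positive part of each $\log\Lambda_i$ are $Q$-integrable. By Jensen's inequality,
$$
\mathbf E_Q\log\frac{\Lambda_i\,q_{B_i}}{q_{A_i}}
\le\log\mathbf E_Q\frac{\Lambda_i\,q_{B_i}}{q_{A_i}}
\le\log\mathbf E[\Lambda_i\,q_{B_i}]
\le\log\mathbf E\,q_{B_i}=0 .
$$
Thus $\mathbf E_Q\log\Lambda_i\le D_Q(A_i)-D_Q(B_i)$. Sum over $i$. The resulting law has $a_C=-1$ and $g=-\log\Lambda$. ∎

**Proof of Lemma 2.4.** (1) Let $M$ have density $f$, and put
$$
r(S):=\mathrm{KL}(Q_S\,\|\,M_S)=D_Q(S)-\mathbf E_Q\,\delta_f(X_S).
$$
The function $r$ is nonnegative and nondecreasing in $S$. Since $q/f\le1/\lambda$, it is at most $\log(1/\lambda)$. The sets of a chain are nested, so
$$
r[C]:=\sum_i\big(r(A_i)-r(B_i)\big)\in[0,\log(1/\lambda)].
$$
By validity,
$$
\mathbf E_Q\,s=\sum_Ca_CD_Q[C]-\sum_Ca_C\,r[C]\le\mathbf E_Q\,g+\omega\log(1/\lambda).
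$$

(2) For a chain $C$, let $C'$ be the chain with links $(\emptyset,B_1),(A_1,B_2),\dots,(A_p,[n])$. Then $\delta_f[C]+\delta_f[C']=\log f\ge-1$ almost surely. Applying (2) to both chains gives
$$
\mathbf E\,2^{|\delta_f[C]|}\le\mathbf E\,2^{\delta_f[C]}+2\,\mathbf E\,2^{\delta_f[C']}\le3 .
$$
Now $|s|/R$ is at most a convex combination of the functions $|\delta_f[C]|$ and $0$. Convexity of $2^z$ finishes the proof. ∎

## B The transfer principle

**Proof of Theorem 3.2.** We have $\frac12\le F^t\le2^d$ and $\mathbf EF^t\le1$. Hence $f^t:=F^t/\mathbf EF^t$ is a bounded density with $f^t\ge F^t$, and $\delta^t=\delta_{f^t}$ is a score. So is the average $\delta$.

Fix a valid law and drop its index $k$. By Lemma 2.4(2),
$$
P(|s^t|>y)\le3\cdot2^{-y/R}\qquad(y\ge0). \tag{3}
$$
On $\Omega$, put $v^t:=[s^t]_U-\gamma$, so that $|v^t|\le3U$. Consider the potential
$$
\Phi^t:=\mathbf E\big[\mathbf 1_\Omega\ln\big(1+\exp Y^t\big)\big],\qquad \Phi^1\le\exp(-d)\le2^{-d}.
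$$
We use $\ln(1+z)\le z$, and $\exp(z)-1\le z+z^2$ for $|z|\le1$. Since $|\eta v^t|\le1$ and $\eta(v^t)^2\le\frac12$,
$$
\Phi^{t+1}-\Phi^t
=\mathbf E\Big[\mathbf 1_\Omega\ln\Big(1+W^t\big(\exp(\eta v^t)-1\big)\Big)\Big]
\le\eta\,\mathbf E\big[\mathbf 1_\Omega W^t\big(v^t+\tfrac12\big)\big]. \tag{4}
$$

*Case 1: $\mathbf EW^t<2^{-d}$.* The right side of (4) is at most $\eta(3U+\frac12)2^{-d}\le2^{-d}$.

*Case 2: $\mathbf EW^t\ge2^{-d}$.* Let $Q$ have density $q:=W^t/\mathbf EW^t\le2^d$. It is concentrated on $\Omega$, where $g$ is bounded above. Also $f^t\ge F^t\ge(w/2)\,q$. Lemma 2.4(1) gives
$$
\mathbf E_Q\,s^t\le\mathbf E_Q\,g+\sigma-2\le\mathbf E_Q\,\gamma-1 .
$$
By (3), clipping raises this expectation by at most
$$
2^d\,\mathbf E\big(|s^t|-U\big)_+\le2^d\int_U^\infty3\cdot2^{-y/R}\,dy=\frac{3R\,2^{-d}}{\ln2}\le\frac12 .
$$
Hence $\mathbf E_Q\,v^t\le-\frac12$, and the right side of (4) is at most $0$.

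Together, the two cases give $\Phi^{T+1}\le(T+1)2^{-d}\le2T\,2^{-d}$. By Markov's inequality,
$$
P\big(\Omega\cap\{Y^{T+1}>0\}\big)\le\frac{2T\,2^{-d}}{\ln2}\le3T\,2^{-d}.
$$
By (3), the probability that $|s^t|>U$ in some round is at most $3T\,4^{-d}$. The union of these two events has probability at most $6T\,2^{-d}\le\alpha/m$.

Take $x$ outside this union, and let $s:=\sum_Ca_C\,\delta[C](x)$. No clipping occurs at $x$, so
$$
s=\frac1T\sum_t[s^t(x)]_U\in[-U,U].
$$
If $x\notin\Omega$, then $s\le U<\gamma(x)$. If $x\in\Omega$, then
$$
0\ge Y^{T+1}(x)=-d+\eta T\big(s-\gamma(x)\big)=d\big(s-\gamma(x)-1\big).
$$
In both cases $s\le\gamma(x)+1$. As $s\ge-U$ and $U\ge2$, this forces $\gamma(x)>-2U$. Therefore $\gamma(x)=g(x)+\sigma-1$, and $s\le g(x)+\sigma$. A union bound over the valid laws completes the proof. ∎

**Proof of Theorem 3.1.** Let $\delta^{(j)}$ be the score of Theorem 3.2 for the laws with index at most $j$ and for $\alpha=2^{-j}$. For each $S$, we have $\delta^{(j)}(X_S)\ge-1$ and $\mathbf E\,2^{\delta^{(j)}(X_S)}\le1$. Since $z^2\le4\cdot2^z$ for $z\ge-1$, the sequence is bounded in the Hilbert space $\bigoplus_SL^2(P_S)$.

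By weak compactness and Mazur's lemma, there are finite convex combinations $\tilde\delta^{(j)}$ of $\{\delta^{(i)}:i\ge j\}$ that converge in norm to some $\delta$. Pass to a subsequence that converges almost surely. Each $\tilde\delta^{(j)}$ satisfies (1), so $\delta$ does too, by the conditional Fatou lemma.

By the Borel–Cantelli lemma, almost every $x$ lies in only finitely many of the exceptional events. At such an $x$, each valid $L_k$ is obeyed with slack $\sigma_k$ by $\delta^{(i)}$ for all large $i$. This is a linear inequality in finitely many values of the score. It therefore passes to $\tilde\delta^{(j)}$ for large $j$, and to the limit. ∎

## C Cost of evaluation

**Proof of Theorem 3.3.** (1) An event of probability less than $p_{\min}$ contains no point of the support. Each round tabulates $O(\ell)$ functions and conditional expectations, at $O(|\mathcal X|)$ operations each.

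(2) Let $\mathcal S$ consist of $\emptyset$, $S_0$ and the sets in the laws, so that $|\mathcal S|\le2\ell$. Put
$$
\zeta:=\frac{\varepsilon}{18\cdot2^d\,(6dR\ell)^T},\qquad Z:=\frac{2^d}{\zeta},\qquad J:=\lceil Z^3\rceil .
$$
Grow a random tree of depth $T$ with root $x$. For each $S\in\mathcal S$, each internal node $y$ receives $J$ independent children from $P(\cdot\mid y_S)$, called its $S$-children.

*Concentration.* Call the tree *good* if the following hold at every internal node $y$, for all $t$, $k$ and $S$:

- the average of $F^t$ over the $S$-children is within $\zeta$ of $\mathbf E[F^t\mid y_S]$;
- the average of $W_k^t$ over the $\emptyset$-children is within $\zeta$ of $\mathbf EW_k^t$.

These conditions concern the exact functions of the construction, which are not random and take values in $[0,2^d]$. There are at most $3\ell T(2\ell J)^T$ conditions. By Hoeffding's inequality, each fails with probability at most $2\exp(-2Z)$.

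We have $6\ell T\le Z$, $(2\ell)^T\le Z$, $T\le\ln Z$, $J\le Z^4$ and $Z\ge\max\{100,1/\varepsilon\}$. So the tree fails to be good with probability at most
$$
Z^{2+4\ln Z}\exp(-2Z)\le1/Z\le\varepsilon .
$$

*Estimation.* For $t=1,\dots,T$, every node $y$ of depth at most $T-t$ estimates $\delta^t(y_S)$ for all $S\in\mathcal S$. Its children already hold estimates for the earlier rounds. From these, it computes estimates of $Y_k^t$ and $W_k^t$ at each child. It then evaluates the formulas for $F^t$ and $\delta^t$, replacing expectations by averages over the appropriate children.

*Error propagation.* Suppose that the tree is good. Let $\varepsilon_t$ be the largest error of any estimate for rounds up to $t$, with $\varepsilon_0=0$. Clipping is 1-Lipschitz and $\eta T=d$, so the error in $Y_k^t$ is at most $\xi:=dR\ell\,\varepsilon_{t-1}$. The logarithm of the logistic function is also 1-Lipschitz. The successive estimates are therefore correct up to the following factors:

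| Quantity | Factor |
|---|---|
| $W_k^t$ at a child | $\exp(\pm\xi)$ |
| $\max\{\mathbf EW_k^t,2^{-d}\}$ | $\exp(\pm(\xi+2\cdot2^d\zeta))$ |
| $F^t$ at a child | $\exp(\pm(2\xi+2\cdot2^d\zeta))$ |
| $\mathbf E[F^t\mid y_S]$ and $\mathbf EF^t$ | $\exp(\pm(2\xi+6\cdot2^d\zeta))$ |

The last row uses $F^t\ge\frac12$. Taking the binary logarithm of the ratio gives
$$
\varepsilon_t\le6dR\ell\,\varepsilon_{t-1}+18\cdot2^d\zeta .
$$
Hence $\varepsilon_T\le18\cdot2^d\zeta\,(6dR\ell)^T=\varepsilon$. The average of the root's $T$ estimates is thus within $\varepsilon$ of $\delta(x_{S_0})$.

The tree has at most $(2\ell J)^{T+1}=(dR\ell/\varepsilon)^{O(T^2)}$ nodes, and the work is $O(T\ell)$ times this number. ∎

Exact real arithmetic is not needed. Rounding errors obey a recursion of the same form, so polynomially many digits suffice. The comparison defining $\Omega_k$ may also be approximate, because the proof of Theorem 3.2 uses only $\{\gamma_k\le U\}\subseteq\Omega_k\subseteq\{\gamma_k\le2U\}$.

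## D Limits

**Proof of Theorem 3.4.** (1) For each chain $C$, take the detector $\Lambda_C:=\prod_iq_{A_i}/q_{B_i}$, with a factor set to $0$ when its denominator vanishes. Then $\mathbf E_Q\log\Lambda_C=D_Q[C]$, so its detection law gives $\mathbf E_Q\,\delta[C]\ge D_Q[C]-\sigma'$.

By (1), $2^{\delta[C]}$ is itself a detector for $C$. Lemma 2.3 therefore gives $\mathbf E_Q\,\delta[C]\le D_Q[C]$. Consequently,
$$
\mathbf E_Q\,g+\sigma\ge\sum_Ca_C\,\mathbf E_Q\,\delta[C]\ge\sum_Ca_CD_Q[C]-\|a\|\sigma' .
$$
In particular $\mathbf E_Q\,g$ is finite, and the claim follows.

(2) Let $X_1,\dots,X_\omega$ be independent and uniform on $[m]$. Let $L_k$ be the law $-\sum_i\delta(x_i)\le g_k(x)$, where $g_k=-\omega\log m$ at $(k,\dots,k)$ and $g_k=\infty$ elsewhere. The only $Q$ to consider is the point mass at $(k,\dots,k)$, so $L_k$ is valid. If $\delta$ obeys it with slack $\sigma'_k$, convexity gives
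$$
2^{-\sigma'_k/\omega}\le\frac1m\,2^{\frac1\omega\sum_i\delta(X_i=k)}\le\frac1\omega\sum_i\frac{2^{\delta(X_i=k)}}m .
$$
Sum over $k$ and apply (1).

(3) Let $X_1$ and $X_2$ be uniform on $N_1:=2^{\sigma+1}$ and $N_2:=\lfloor1/(2\alpha N_1)\rfloor\ge1$ points. Every point has probability greater than $\alpha$, so the exceptional event is empty.

For a point $z=(z_1,z_2)$, let $\Lambda_z:=N_1N_2\,\mathbf 1[x=z]$, and let $\delta^z$ be the score that the algorithm estimates for this detector. Detection gives $\delta^z(z)\ge\log(N_1N_2)-\sigma$, while (1) gives $\delta^z(z_2\mid z_1)\le\log N_2$. Hence $\delta^z(z_1)\ge1$. By (1) again, some value $y$ of $X_1$ has $\delta^z(y)\le0$.

Suppose that the algorithm makes at most $\nu$ evaluations. Its *blank run* on input $y$ is the run in which every evaluation returns $0$. Let $p(y,z)$ be the probability that this run evaluates the detector at $z$, so that $\sum_zp(y,z)\le\nu$. With the same random choices, the blank run and the run for $\Lambda_z$ differ with probability at most $p(y,z)$.

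For each $y$, some $z$ with $z_1=y$ has $p(y,z)\le\nu/N_2$. So on *every* input, the blank run returns at least $\frac34$ with probability at least $0.9-\nu/N_2$.

On the other hand, averaging over all $N_1N_2$ points yields a $z$ with $\sum_yp(y,z)\le\nu/N_2$. Choose $y$ with $\delta^z(y)\le0$. On this input, the blank run returns at most $\frac14$ with probability at least $0.9-\nu/N_2$.

The two events are disjoint, so $\nu\ge0.4\,N_2\ge2^{-\sigma}/(20\alpha)$. ∎

## E Proofs of the corollaries

**Proof of Corollary 4.1.** The sum in part 1 telescopes, and the inequality there is the detection law.

Let $I$ be any set of uncorrupted components. Integrate out the variables in reverse causal order. At a variable belonging to $I$, the conditional distribution is that of $P$, and (1) holds $Q$-almost surely because $Q\ll P$. Other variables contribute no factor. Therefore
$$
\mathbf E_Q\,2^{\sum_{i\in I}\delta_i}\le1. \tag{5}
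$$
By (5) and Markov's inequality, $\sum_{i\notin H}\delta_i\le u$ with probability at least $1-2^{-u}$. Combining this with $\delta(x_S)\le\sum_i\delta_i+\sigma$ proves part 2.

For part 3, suppose that $\delta(x)\ge u$ and that $i^*\notin H$ has the highest score. Then $u\le\sum_{i\notin H}\delta_i+|H|\,\delta_{i^*}$. So either $\sum_{i\notin H}\delta_i$ or $\delta_{i^*}$ is at least $u/(h+1)$. Apply (5) to the complement of $H$ and to each of its elements, and take a union bound. ∎

**Proof of Corollary 4.2.** Let $Q$ be bounded. Since $P$ is Markov, the ratio $q_{\{j\}\cup\mathrm{PA}_j}/q_{\mathrm{PA}_j}$ is a detector for the link $([j-1],[j])$. Lemma 2.3 gives
$$
D_Q(\{j\}\cup\mathrm{PA}_j)-D_Q(\mathrm{PA}_j)\le D_Q([j])-D_Q([j-1]).
$$
Summing over $j$ shows that $\Delta\ge0$ is valid. Only $\delta(x)$ has a negative coefficient, so the width is 1.

Now let $Q$ have density $q=\prod_j\Lambda_j$. The detection laws give $\sum_j\delta(x_j\mid\mathrm{pa}_j)\ge\log q-n\sigma$. Also $\mathbf E_Q[2^{\delta(X)}/q]\le\mathbf E\,2^{\delta(X)}\le1$, so $\delta(x)\le\log q+u$ with $Q$-probability at least $1-2^{-u}$. Subtracting proves the claim. ∎

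**Proof of Corollary 4.3.** For both models, the two-function form of the hypercontractivity theorems of Bonami and Nelson (see O'Donnell, 2014, Chapters 9–11) states that
$$
\mathbf E[\varphi(X)\psi(Y)]\le\|\varphi\|_{1+\rho^2/\theta}\,\|\psi\|_{1+\theta}.
$$
We pass to its entropy form by the standard duality (Carlen and Cordero-Erausquin, 2009). For bounded $Q$, take $\varphi=q_X^{\theta/(\theta+\rho^2)}$ and $\psi=q_Y^{1/(1+\theta)}$. Both norms equal 1, so $\varphi\psi$ is a detector for the joint score. By Lemma 2.3, the law
$$
\frac{\theta}{\theta+\rho^2}\,\delta(x)+\frac1{1+\theta}\,\delta(y)-\delta(x,y)\le0
$$
is valid, and its width is 1. The score obeys it with slack $\sigma$. Substitute $\delta(x,y)=\delta(x)+\delta(y\mid x)$ and multiply by $1+\theta$. ∎
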